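# Clock-Free Event-Triggered Output Feedback for Controllable and Observable Linear Systems under Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that output feedback under fast sampling needs neither a knowledge of time nor a word length that grows with the sampling rate. For every controllable and observable linear plant, we construct a finite automaton that reads rounded output samples and, under small perturbations, steers a given ball of initial states into a given neighbourhood of the origin. The automaton has no timer and receives no time stamps. It works for every sampling sequence whose gaps lie below a plant-dependent bound, and its update rate is bounded independently of the sequence. If the transfer matrix does not vanish at the origin, one additional integer register gives global exponential input-to-state stability. A counterexample shows that this hypothesis cannot be dropped. For a chain of $r$ integrators with an unknown constant positive gain and a matched disturbance of known bound, the construction gives a clock-free sliding mode controller. It reaches the accuracy $O(\tau^r+\nu_0)$ in finite time, without knowing the largest sampling gap $\tau$ or the noise level $\nu_0$. The main tool is a form of multi-rate state estimation in which output peaks replace timed samples. The constants come from compactness arguments and are not explicit.

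*Key words:* Fast sampling; Multi-rate state estimation; Event-triggering; Finite word length; Sliding mode control

## 1 Introduction

Faster sampling gives a controller more information, but it also makes the controller harder to implement. As the period shrinks, the shift operator model degenerates and its coefficients need more digits. The delta operator of Middleton and Goodwin [1] gives a model with a regular limit. Its recursion, however, still multiplies by the sampling period, which must be known, and accumulates increments that shrink with that period.

The difficulty is greater when only the output is measured. Multi-rate state estimation (MRSE) recovers the state from a stack of fast output samples [2]. Kumari, Bandyopadhyay, Kim and Shim [3] addressed its numerical breakdown by means of an observability matrix that stays well conditioned as the period tends to zero. They combined it with event-triggered sliding mode control (SMC), assuming a disturbance that is constant between samples. Their formula repairs the matrix inversion, but its sensitivity to rounding in the samples remains unbounded (Section 2.2). If the period is known, one can instead discard most samples, using a counter whose length grows with the rate. This leaves a basic question: can one controller, with a fixed word length, work for all sufficiently fast sampling sequences?

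Event-triggering [4] frees the control updates from a schedule, but general output feedback designs still measure time. Level-crossing control [5] uses the crossing times. The hybrid and time-varying output feedbacks of [6–9] use dwell times or a known period. Uncertain timing is usually treated as a bounded deviation from a nominal clock, as in the work on clock offsets [10] and on unmeasured jitter [11]. Automata without timers appear in the discrete-event approach to hybrid control [12]. We know of no result showing that they suffice for general linear plants with output measurements.

In SMC, the sub-optimal algorithm [13] handles relative degree two using only the output and its last peak. For arbitrary relative degree, homogeneous output feedback [14] relies on a differentiator, which is integrated over the known sampling step.

This paper answers the question above affirmatively, even for irregular and unknown sampling instants. Its contributions are the following.

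- For every controllable and observable plant, a level-triggered experiment determines the state locally without any time information (Theorem 1).
- For every such plant, a finite automaton achieves semiglobal practical stabilization under small perturbations, for all sampling sequences with small enough gaps (Theorem 2).
- If the transfer matrix does not vanish at the origin, an automaton with one integer register achieves global exponential input-to-state stability (ISS) for the same sequences (Theorem 3). Without this hypothesis, the conclusion can fail for every clock-free controller (Proposition 3).
- Output peaks suffice for sliding mode accuracy of any order. The result is global for perturbed integrator chains with constant gain (Theorem 4), and semiglobal for single-input single-output minimum phase plants (Corollary 1).

Several ingredients are borrowed. Control by peaks comes from [13], and the fact that a polynomial with only real critical points is determined by its critical values, up to an affine change of variable, goes back to Davis [15]. Our scale register adapts the zooming technique of quantized control [16,17], and the dilation argument for SMC follows [14]. The new steps are the reconstruction and steering of an arbitrary minimal plant without a clock, and the detection of failure without a timeout.

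Section 2 collects the preliminaries. Sections 3 and 4 contain the main results, Section 5 works through two examples, and Section 6 concludes. The longer proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the maximum norm and $\mathcal B$ is its closed unit ball in $\mathbb R^n$. A power of two is a number $2^j$ with $j\in\mathbb Z$, and $\lceil x\rceil_2$ is the smallest power of two not below $x>0$. The letter $K$ denotes a constant that may change from line to line. Unless stated otherwise, it depends only on the plant and the design, and never on the sampling sequence.

## 2 Preliminaries

This section fixes the class of controllers, explains why the usual designs do not answer the question, and records two observability facts.

### 2.1 Plant and clock-free controllers

We study the plant
$$\dot\xi=A\xi+Bu+w,\qquad y=C\xi, \tag{1}$$
with $\xi\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The disturbance $w$ is measurable and bounded. It need not be matched or constant between samples.

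A *sampling sequence* is any sequence $0=t_0<t_1<\cdots$ tending to infinity, and its *mesh* is $\tau=\sup_k(t_{k+1}-t_k)$. No lower bound on the gaps is assumed. The controller receives the *readings* $y_k=y(t_k)+\nu_k$, where $\nu_k$ is bounded noise. Put
$$\omega_k=\max\Big\{\sup_{t\ge t_k}\|w(t)\|,\ \sup_{j>k}\|\nu_j\|\Big\},\qquad \omega=\omega_0 .$$

**Definition 1** (Clock-free controller). A clock-free controller is a recursion
$$\chi_k=F(\chi_{k-1},y_k),\qquad u(t)=H(\chi_k)\quad\text{for } t\in[t_k,t_{k+1}),$$
in which $F$, $H$ and $\chi_0$ do not depend on the sampling sequence.

Such a controller may count samples, but the count does not measure time. We write $N_u(t)$ for the number of changes of $u$ in $[0,t]$.

**Assumption 1.** The realization $(A,B,C)$ is controllable and observable.

**Assumption 2.** Either $A$ is singular or $CA^{-1}B\ne0$.

Assumption 1 holds throughout. Assumption 2 is used only where stated. It says that the transfer matrix is not the zero matrix at the origin, and it allows a pole there.

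### 2.2 MRSE and linear feedback at fast sampling

For a constant period $\Delta$, MRSE inverts the matrix
$$C_o^d=\operatorname{col}\big(C,\ Ce^{A\Delta},\ \dots,\ Ce^{A(N-1)\Delta}\big). \tag{2}$$
In [3] it is replaced by $C_o^\delta=E_pQ_pC_o^d$, where $E_pQ_p$ forms difference quotients. The matrix $C_o^\delta$ tends to the continuous-time observability matrix. For $p=1$ and $N=n$, however, $(C_o^\delta)^{-1}E_pQ_p=(C_o^d)^{-1}$. The map from samples to state is therefore unchanged, and its norm is of order $\Delta^{1-n}$.

Without a clock, no estimator can work for all inputs. For the unforced double integrator, the outputs $y=\beta t$ sampled with period $\Delta/\beta$ give the same readings for every $\beta\ge1$. Fixed linear feedback also fails.

**Proposition 1.** *For a chain of $r\ge3$ integrators, every fixed finite-dimensional linear time-invariant recursion fails to stabilize the sampled loop for all sufficiently small constant periods.*

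**Proof.** The sampled plant is $\tau^rE(z)/(z-1)^r$, where $E$ does not depend on $\tau$ and $E(1)=1$. For a controller $-P(z)/D(z)$, the characteristic polynomial is $(z-1)^rD(z)+\tau^rE(z)P(z)$. If $P(1)=0$, it has the root $1$. Otherwise, let $k\ge3$ be the multiplicity of $1$ in $(z-1)^rD(z)$. Then $k$ roots have the form $1+\tau^{r/k}(\zeta+o(1))$, where $\zeta$ runs over the $k$th roots of a nonzero number. One such $\zeta$ has positive real part. ∎

### 2.3 Observability from irregular samples

**Lemma 1.**

*(a) There is $\ell>0$ with the following property. Let $c^\top$ be a nonzero row of $C$, and let $q\le n$ be the dimension of $\operatorname{span}\{c^\top A^j:j\ge0\}$. Then each function $c^\top e^{At}x$ either vanishes identically or has at most $q-1$ zeros, counted with multiplicity, in $[0,\ell]$.*

*(b) For each $T>0$ there are $\tau_T,K_T>0$ such that, if $\tau\le\tau_T$ and $t\ge T$, then*
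$$\|\xi(t)\|\le K_T\max\Big\{\max_{t-T<t_k<t}\|y_k\|,\ \sup_{[t-T,t)}\|u\|,\ \omega\Big\}.$$

**Proof.** (a) These functions solve one linear differential equation of order $q$ with constant coefficients. If the claim fails, there are solutions $f_i$ with $\max_{j<q}|f_i^{(j)}(0)|=1$ and with $q$ zeros in $[0,1/i]$. By Rolle's theorem, each $f_i^{(j)}$ with $j<q$ vanishes somewhere in $[0,1/i]$. The derivatives up to order $q$ are uniformly bounded on $[0,1]$, so $f_i^{(j)}(0)\to0$. This is a contradiction.

(b) By observability, $\max_{-T\le t'\le0}\|Ce^{At'}x\|\ge\kappa\|x\|$ for some $\kappa>0$. The Lipschitz constant of $Ce^{At'}x$ on this interval is at most a fixed multiple of $\|x\|$. Hence its maximum norm over any sufficiently fine set of interior points is at least $\kappa\|x\|/2$. Apply this with $x=\xi(t)$, and bound the forced response and the noise. ∎

## 3 Peak based state reconstruction

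This section builds the basic unit of the controller. We first replace timed inputs by level-triggered ones, then reconstruct the state from peaks, and finally combine the two steps.

### 3.1 Level-triggered programs

Fix a nonzero row $c^\top$ of $C$. Put $s=c^\top\xi$, and let $s_k$ be the corresponding entry of $y_k$.

An *instruction* is a triple $(v,\theta,\sigma)\in\mathbb R^m\times\mathbb R\times\{\pm1\}$. It starts at a sampling instant and holds $u=v$ until the first later reading with
$$\sigma(s_k-\theta)\ge0. \tag{3}$$
A *program* is a finite list of instructions, executed in order. Its *record* lists, for each instruction, the largest $s_k$, the smallest $s_k$ and the last $y_k$ that were read. The *ideal execution* is the one with $w=0$, no noise and continuous monitoring of (3).

A controller without a timer could wait forever for a level that is never reached. To prevent this we use *guards*, which are pairs $(a,b)$ with $a^\top A=b^\top C$. Under the input $v$,
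$$a^\top\dot\xi=b^\top y+a^\top Bv+a^\top w. \tag{4}$$
The controller can therefore check from its readings that $a^\top\xi$ increases at a definite rate. This cannot continue for long while the state is bounded.

The vectors $a$ that occur in guards are exactly those that annihilate $A\ker C$. When Assumption 2 holds, every instruction will carry a guard. Otherwise no guards are used, and all conditions on them below are to be ignored.

**Definition 2** (Regular program). An instruction is *regular* at $x$ if its ideal execution from $x$ satisfies, for some $T>0$,
$$\sigma(s-\theta)<0\ \text{ on }[0,T),\qquad s(T)=\theta,\qquad \sigma\dot s(T)>0,$$
and its guard satisfies $a^\top\dot\xi>1$ on $[0,T]$. Derivatives are taken under the input $v$. A program is regular at $x$ if, in its ideal execution from $x$, each instruction is regular at the state where it starts.

**Lemma 2.** *Let a program be regular at $x$. Then it is regular at all nearby states. Consider sampled or ideal executions whose initial states tend to $x$ while $\tau+\omega\to0$. Eventually they terminate, and every reading satisfies $b^\top y_k+a^\top Bv>1$ for the running instruction. Their switching times, trajectories and records converge to those of the ideal execution from $x$.*

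**Proof.** By induction it suffices to treat one instruction. Prolong its input beyond $T$. For small $\rho>0$, the ideal trajectory satisfies the following inequalities with a positive margin:

- $\sigma(s-\theta)<0$ on $[0,T-\rho]$;
- $\sigma\dot s>0$ on $[T-\rho,T+2\rho]$;
- $\sigma(s-\theta)>0$ on $[T+\rho,T+2\rho]$;
- $b^\top y+a^\top Bv>1$ on $[0,T+2\rho]$.

The prolonged trajectories converge uniformly, and the ideal ones converge in $C^1$. Hence the instruction eventually ends in $[T-\rho,T+2\rho]$. Since $\rho$ is arbitrary, all the claims follow. ∎

**Lemma 3.**

*(a) Consider an undisturbed arc on $[0,T]$ with constant input $v$ and $\dot s(T)\ne0$. Suppose that some guard has $a^\top\dot\xi\ne0$ on $[0,T]$. Then the arc is the ideal execution of a program that is regular at $\xi(0)$.*

*(b) For every state $x$ and every nonempty open set $\mathcal O\subset\mathbb R^n$, there is a program, regular at $x$, whose ideal execution ends in $\mathcal O$.*

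**Proof.** (a) Multiply the guard by a constant so that $a^\top\dot\xi>1$. The function $s$ is analytic and nonconstant, so it has finitely many interior extrema $e_i$. Choose $e_i^+$ slightly after $e_i$. Then choose $e_i^-<e_i$ so close to $e_i$ that $s(e_i^-)$ lies strictly between $s(e_i^+)$ and $s(e_i)$. We may take $\dot s\ne0$ at all these points.

Cut the arc at the points $e_i^\pm$. On each resulting piece $[t',t'']$, the value $s(t'')$ is attained only at $t''$. Thus the instruction $(v,s(t''),\operatorname{sgn}\dot s(t''))$ is regular and reproduces the piece.

(b) By controllability, some piecewise constant input steers $x$ into $\mathcal O$. Call its trajectory $\bar\xi$.

Suppose that Assumption 2 holds. Then some guard and some $v_0$ satisfy $a^\top Bv_0=1$. Indeed, otherwise $\operatorname{im}B\subset A\ker C$. Since $\operatorname{rank}[A\ B]=n$, the matrix $A$ would then be invertible with $CA^{-1}B=0$.

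Add to the input a symmetric square wave with values $\pm\kappa v_0$, where $\kappa>1+\sup|a^\top\dot{\bar\xi}|$. As its frequency grows, the trajectory converges uniformly to $\bar\xi$. For a high frequency it therefore ends in $\mathcal O$, and $a^\top\dot\xi\ne0$ on each closed interval of constancy of the input. Both properties survive small changes of the finitely many input values and durations.

With or without Assumption 2, now treat the intervals in order. Controllability gives $c^\top e^{At}B\not\equiv0$, so an arbitrarily small change of the input value makes $s$ nonconstant on the interval. An arbitrarily small change of the duration then makes $\dot s\ne0$ at its end. Apply (a) to each interval. ∎

### 3.2 Reconstruction of the state from output peaks

At a peak, an error in time has no first-order effect on the output. A peak value therefore carries the same first-order information as a sample taken at a known instant. The next theorem rests on this observation.

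**Theorem 1.** *Under Assumption 1, there is a program $\Pi_0$, regular at every point of $\mathcal B$, whose ideal record $\Psi$ and ideal final state $\Phi$ satisfy*
$$x,x'\in\mathcal B,\quad \Psi(x)=\Psi(x')\quad\Longrightarrow\quad \Phi(x)=\Phi(x'). \tag{5}$$
*Moreover, $\Pi_0$ contains a subsequence of $n+1$ instructions whose levels lie alternately above $2$ and below $-2$.*

**Proof.** *Step 1: an arc with $q-1$ peaks.* Let $W$ be a complement of the unobservable subspace of $(A,c^\top)$, so that $\dim W=q$. For $0<h\le\ell/n$, choose a unit vector $x_h\in W$ such that $c^\top e^{At}x_h$ vanishes at $h,2h,\dots,(q-1)h$. By Lemma 1(a), these zeros are simple and there are no others in $[0,nh]$.

Along a subsequence $h\to0$ we have $x_h\to x_0\in W\setminus\{0\}$. Rolle's theorem gives $c^\top A^jx_0=0$ for $j\le q-2$. Suppose that $x_0=Ax'$ with $Cx'=0$. Then $c^\top A^jx'=0$ for $j\le q-1$, and hence for all $j$. This makes $x_0$ unobservable from $s$, which is impossible. So $x_0\notin A\ker C$, and some guard has $a^\top x_0\ne0$. Fix $h$ in the subsequence so small that $a^\top e^{At}x_h\ne0$ on $[0,nh]$.

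Since $\operatorname{rank}[A\ B]=n$, we can write $x_h=Ax^*+Bv$. The arc from $x^*$ with input $v$ has $\dot\xi=e^{At}x_h$. Thus $s$ has nondegenerate peaks at $h,\dots,(q-1)h$, and $\dot s\ne0$ at the $n$ *marks* $(i-\tfrac12)h$, $1\le i\le n$.

Applying Lemma 3(a) up to the first mark and between successive marks gives a program $\Pi$. It is regular at $x^*$, has the constant input $v$, and ends an instruction at each mark. For nearby initial states, the marks are the end times of these same instructions.

*Step 2: the peaks determine $s(\cdot)$.* For $\zeta$ near $x^*$ and $1\le i\le q-1$, the trajectory from $\zeta$ has exactly one critical point of $s$ between marks $i$ and $i+1$. By the implicit function theorem, this point depends smoothly on $\zeta$. The critical value $P_i(\zeta)$ is the maximum or the minimum of $s$ between those marks, so the record determines it. Put $P_0(\zeta)=c^\top\zeta$.

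Because $\dot s=0$ at a peak, the variation of the peak time does not contribute to the derivative of $P_i$. Therefore
$$\frac{\partial(P_0,\dots,P_{q-1})}{\partial\zeta}(x^*)=\operatorname{col}\big(c^\top,\ c^\top e^{Ah},\ \dots,\ c^\top e^{A(q-1)h}\big). \tag{6}$$
This matrix is injective on $W$ by Lemma 1(a). The $P_i$ depend only on the $W$-component of $\zeta$. By the inverse function theorem, they determine this component on some open neighbourhood $\mathcal O$ of $x^*$. Shrink $\mathcal O$ so that $\Pi$ is regular on it and ends before time $\ell$.

*Step 3: the full state.* Let $\zeta,\zeta'\in\mathcal O$ have the same $P_0$ and the same record under $\Pi$. By Step 2 they produce the same function $s(\cdot)$, and hence the same marks. The recorded outputs show that $Ce^{At}(\zeta-\zeta')$ vanishes at these $n$ instants of $[0,\ell]$. Lemma 1(a), applied to each row, and observability give $\zeta=\zeta'$.

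*Step 4: reaching the arc.* By Lemma 3(b), steer the origin alternately into $\{s>2\}$ and $\{s<-2\}$, making $n+1$ visits, and then into $\mathcal O$. Append $\Pi$. The value $P_0$ is recorded by the instruction that precedes $\Pi$.

By Lemma 2, the whole program is regular, and enters $\Pi$ within $\mathcal O$, from every point of $\rho\mathcal B$ for some $\rho\in(0,1]$. Step 3 gives (5) on this ball. Dividing all inputs and levels by $\rho$ proves the theorem. ∎

**Remark 1.** The Jacobian (6) is the MRSE matrix (2) for the output $s$, with the sampling period replaced by the peak spacing $h$. The spacing $h$ is a design constant, so the conditioning does not deteriorate as the sampling becomes faster.

### 3.3 Design of a control round

For $x\in\mathcal B$, Lemmas 2 and 3 give a program $\Pi_x$ and an open set $\mathcal O_x\ni\Phi(x)$ on which $\Pi_x$ is regular and ends with $\|\xi\|<1/2$.

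The maps $\Psi$ and $\Phi$ are continuous. Hence the image under $\Psi$ of $\{x'\in\mathcal B:\Phi(x')\notin\mathcal O_x\}$ is compact, and by (5) it does not contain $\Psi(x)$. So there is $\rho_x\in(0,1/2]$ such that
$$\Phi(\mathcal B_x)\subset\mathcal O_x,\qquad \mathcal B_x:=\{x'\in\mathcal B:\|\Psi(x')-\Psi(x)\|\le2\rho_x\}. \tag{7}$$
Choose $x_1,\dots,x_J$ so that the open balls with centres $\Psi(x_j)$ and radii $\rho_{x_j}$ cover $\Psi(\mathcal B)$.

The program $\Pi_0$ followed by $\Pi_{x_j}$ is regular on the compact set $\mathcal B_{x_j}$. Let $Y$ exceed the maximum of $\|y\|$ over all these ideal executions, and let $V$ bound the inputs of all the instructions.

A *round* uses readings rounded to the grid $\eta\mathbb Z^p$, where $\eta>0$ is fixed below. It consists of three steps.

1. Execute $\Pi_0$ and store its record $\hat\Psi$.
2. Select the first $j$ with $\|\hat\Psi-\Psi(x_j)\|\le2\rho_{x_j}$.
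3. Execute $\Pi_{x_j}$.

The round is *aborted* at once if no such $j$ exists, or if a rounded reading violates one of the tests
$$\|y_k\|\le Y,\qquad b^\top y_k+a^\top Bv\ge1 \tag{8}$$
for the running instruction. If the round ends without an abort, it is *completed*. A round is a finite automaton, since it stores only an instruction number and finitely many grid values in $[-Y,Y]$.

**Proposition 2.** *There are constants $M\ge1$ and $0<T_-\le1\le T_+$ such that, for every sufficiently small $\eta$, the following hold whenever $\tau\le\eta$ and $\omega\le\eta$.*

*(a) A round started in $\mathcal B$ is completed within time $T_+$ and ends with $\|\xi\|\le1/2$.*

*(b) A completed round, from any initial state, lasts at least $T_-$ and ends with $\|\xi\|\le M$.*

*(c) Under Assumption 2, a round ends within time $T_+$ from any plant state and any stage of its execution.*

Appendix A contains the proof. From now on we fix such an $\eta\le\min\{1,\tau_1\}$, where $\tau_1$ is the mesh bound of Lemma 1(b) for $T=1$.

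## 4 Event-triggered control based on peak reconstruction

We now repeat the round at a variable scale. Scaling the input together with the readings gives stabilization. Keeping the input amplitude fixed gives a sliding mode.

### 4.1 Design of the stabilizing controller

Choose a resolution $\varepsilon$, which is zero or a power of two. The controller stores a *scale* $\lambda\ge\varepsilon$, which is a power of two. It passes $y_k/\lambda$ to the round and applies $u=\lambda v$, where $v$ is the input requested by the round.

When a round ends at a reading $y_k$, the next round starts immediately with the scale
$$\lambda^+=\begin{cases}\max\{\lambda/2,\ \varepsilon\}&\text{if the round was completed},\\[2pt] L\,\big\lceil\max\{\lambda,\|y_k\|\}\big\rceil_2&\text{if it was aborted}.\end{cases} \tag{9}$$
Here $L\ge2$ is a power of two. This controller is clock-free. Its memory consists of one fixed finite automaton and the integer $\log_2\lambda$. We take $\lambda(t)$ to be right continuous, and call a round *locked* if it starts with $\|\xi\|\le\lambda$.

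**Theorem 2.** *Let Assumption 1 hold. There are $\eta,\alpha,K>0$, depending only on the plant, with the following property. For any powers of two $R\ge\varepsilon$, there is a clock-free controller with at most $K(1+\log_2(R/\varepsilon))$ states such that*
$$\|\xi(t)\|+\|u(t)\|\le K(Re^{-\alpha t}+\varepsilon),\qquad N_u(t)\le K(1+t)$$
*for all $t\ge0$. This holds for every sampling sequence with $\tau\le\eta$, provided that $\|\xi(0)\|\le R$ and $\omega\le\eta\varepsilon$.*

**Proof.** Start with $\lambda=R$ and cap the scale in (9) at $R$. This gives the stated number of states.

Dividing $\xi$, $u$, $w$ and $\nu_k$ by $\lambda$ turns a round at scale $\lambda$ into the round of Section 3.3. Since $\omega\le\eta\lambda$, Proposition 2(a) shows that a locked round is completed and that its successor is locked. Hence round $i=0,1,\dots$ has the scale $\max\{2^{-i}R,\varepsilon\}$ and lasts between $T_-$ and $T_+$. It contains a bounded number of instructions, and $\|\xi\|+\|u\|\le K\lambda$ during it. The estimates follow with $\alpha=(\ln2)/T_+$. ∎

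**Remark 2.** The controller needs $\log_2(1+\log_2(R/\varepsilon))+O(1)$ bits of memory at every sampling rate. No condition is imposed on the poles, the zeros or the relative degree.

The next theorem needs no prior bound on the initial state or on the perturbations.

**Theorem 3.** *Let Assumptions 1 and 2 hold. There are $L,\eta,\alpha,K>0$, depending only on the plant, such that the controller (9) has the following property. For every sampling sequence with $\tau\le\eta$, every initial state and scale, and all bounded disturbances and noise, the quantity $X=\|\xi\|+\lambda$ satisfies*
$$X(t)\le Ke^{-\alpha(t-t_k)}X(t_k)+K(\varepsilon+\omega_k)\qquad\text{for all }k\ge0,\ t\ge t_k. \tag{10}$$
*The input satisfies $\|u\|\le V\lambda$. If, in addition, $\omega\le\eta\varepsilon$, then*
$$N_u(t)\le K\Big(1+t+\ln\big(1+\|\xi(0)\|/\lambda(0)\big)\Big). \tag{11}$$

The proof is in Appendix B. For $\varepsilon=0$, estimate (10) is global exponential ISS with linear gain. For a fixed initial scale, it implies
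$$\sup_{t\ge0}\|\xi(t)\|\le K(1+\|\xi(0)\|+\omega),\qquad \limsup_{t\to\infty}\|\xi(t)\|\le K\lim_{k\to\infty}\omega_k. \tag{12}$$
Even these weaker properties can fail without Assumption 2.

**Proposition 3.** *Consider the controllable and observable plant*
$$\dot\xi_1=\xi_2+w_1,\qquad \dot\xi_2=\xi_1+u+w_2,\qquad y=\xi_2. \tag{13}$$
*There are no constants $\tau^*,K>0$ and no clock-free controller, with finite or infinite memory, for which (12) holds for all initial states, all bounded perturbations and all sampling sequences with $\tau\le\tau^*$.*

This is proved in Appendix C.

### 4.2 Design of SMC of arbitrary order

Consider a measured sliding variable $s$ with
$$s^{(r)}=g\,(u+d),\qquad |d(t)|\le d_0,\qquad |\nu_k|\le\nu_0, \tag{14}$$
where $r\ge1$ and $g>0$ is an unknown constant.

The chain of $r$ integrators satisfies Assumptions 1 and 2. Take its round and the associated $\eta$. Pass $s_k/\lambda$ to the round, update the scale by (9), and apply
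$$u=Uv, \tag{15}$$
where $U>0$ is a constant with $\eta U\ge d_0$. The input takes finitely many values. The controller does not depend on $g$, $\tau$ or $\nu_0$.

For the statement, put $\gamma=(gU)^{1/r}$, $z=(s,\dot s,\dots,s^{(r-1)})$, and
$$[z]=\max_{0\le j<r}\big|\gamma^{-j}s^{(j)}\big|^{r/(r-j)},\qquad \Omega=\varepsilon+(\gamma\tau)^r+\nu_0 .$$

**Theorem 4.** *There are $L$ and $K$, depending only on $r$, such that the loop (9), (14), (15) has the following property. For every sampling sequence of finite mesh and every initial state, with $X_0=[z(0)]+\lambda(0)$,*
$$[z(t)]\le K(X_0+\Omega)\quad\text{for }t\ge0,\qquad [z(t)]\le K\Omega\quad\text{for }t\ge KX_0^{1/r}/\gamma. \tag{16}$$
*If $\gamma\tau\le\eta\varepsilon^{1/r}$ and $\nu_0\le\eta\varepsilon$, then also $\limsup_{t\to\infty}N_u(t)/t\le K\gamma\varepsilon^{-1/r}$.*

Appendix D gives the proof.

**Remark 3.** For $\varepsilon=\nu_0=0$, one controller gives $|s^{(j)}|=O(\tau^{r-j})$ for every $\tau$, after a time whose bound is independent of $\tau$. These are the accuracy orders of the differentiator based controllers in [14]. Theorem 4 thus extends control by peaks [13] to every relative degree. The controllers of [13,14] also admit gains that vary in time within a prescribed interval. Here such variations are covered only if they are small enough to be included in $d$.

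**Corollary 1.** *Let $m=p=1$ and $w=Bd$ with $|d|\le d_0$. Suppose that (1) has relative degree $r$, that $g=CA^{r-1}B>0$, and that all its zeros lie in the open left half-plane. For each $R>0$ there is $U$ such that the controller of Theorem 4, with $s=y$ and $\lambda(0)=1$, gives (16) and*
$$\limsup_{t\to\infty}\|\xi(t)\|\le K'\Omega^{1/r}$$
*whenever $\|\xi(0)\|\le R$ and $\Omega\le1$. The constant $K'$ does not depend on $\varepsilon$, the noise or the sampling sequence.*

**Proof.** In normal form,
$$\dot\zeta=Z\zeta+k_0y,\qquad y^{(r)}=g\,(u+d+k_1^\top z+k_2^\top\zeta),$$
with $Z$ Hurwitz. Put $D(t)=d_0+|k_1^\top z+k_2^\top\zeta|$. Let $K_R$ denote constants that are independent of $\gamma\ge1$.

As long as $D\le\eta U$, Theorem 4 applies by causality and gives $[z]\le K_R$. Hence $|y|\le K_R$, $\|\zeta\|\le K_R$ and $D\le K_R\gamma^{r-1}$. For large $U$, both this bound and $D(0)$ are less than $\eta U=\eta\gamma^r/g$. By continuity, $D$ never reaches $\eta U$, so (16) holds. The ultimate bound follows from (16) and the stability of $Z$. ∎

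## 5 Examples

This section evaluates the reconstruction from peaks in closed form for two plants. The calculations are analytical.

### 5.1 Example 1

The ball and beam model of [3] is $y^{(4)}=7(u+d)$, with state $\xi=(y,\dot y,\ddot y/7,\dddot y/7)$. With four samples, MRSE obtains $\xi_4$ from a third difference, so the worst-case gain from reading errors to $\xi_4$ is $8/(7\Delta^3)$. At the period $\Delta=2.5\times10^{-5}$ used there, this gain is about $7.3\times10^{13}$ in both the shift and the delta form.

Now let $d=0$ and hold $u=v>0$. Suppose that the output passes through a minimum $P_1$, a maximum $P_2$ and a minimum $P_3$, separated by unknown times $h_1$ and $h_2$. With the time origin at the maximum, $\dot y=\tfrac{7v}{6}(t+h_1)\,t\,(t-h_2)$. Integration gives
$$P_2-P_1=\tfrac{7v}{72}h_1^3(h_1+2h_2),\qquad P_2-P_3=\tfrac{7v}{72}h_2^3(h_2+2h_1).$$
The ratio of these two numbers is $\kappa^3(\kappa+2)/(2\kappa+1)$ with $\kappa=h_1/h_2$, which is strictly increasing in $\kappa$. The peaks therefore determine $h_1$ and $h_2$. The state at the last peak is
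$$\xi=\Big(P_3,\ 0,\ \tfrac v6h_2(h_1+h_2),\ \tfrac v3(h_1+2h_2)\Big).$$

At $h_1=h_2=h$, differentiation gives
$$\mathrm d\xi_4=\frac{12\,\mathrm dP_2-3\,\mathrm dP_1-9\,\mathrm dP_3}{14h^3}.$$
The first-order gain is $12/(7h^3)$, which does not involve the sampling period. Theorem 4 applies to this plant globally, with $r=4$ and any measurable disturbance bounded by $d_0$.

### 5.2 Example 2

Consider
$$\dot\xi_1=\xi_1+\xi_2,\qquad \dot\xi_2=\xi_1+\xi_2+u,\qquad y=\xi_2 .$$
This plant has poles at $0$ and $2$ and a zero at $1$, so it is unstable and non-minimum phase.

A peak of value $P$ under the input $v$ gives the state directly as $\xi=(-P-v,\ P)$. The pair $a=(-1,1)^\top$, $b=0$ is a guard with $a^\top\dot\xi=u$. A suitable multiple of it therefore serves for every instruction with nonzero input. Since $A$ is singular, Theorem 3 gives global exponential ISS by clock-free feedback, for all sampling sequences of sufficiently small mesh.

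## 6 Conclusion

A controllable and observable linear plant can be stabilized from its output, semiglobally and practically, by a finite automaton that does not measure time and works for all sufficiently fast sampling sequences. The growth of word length with the sampling rate is therefore not inherent in the control problem. One more integer register gives global exponential ISS when the transfer matrix does not vanish at the origin. The same automaton design gives sliding modes of every order for perturbed integrator chains.

These are existence results. The construction uses the plant model and maintains a probing motion proportional to its scale. Its tables and overshoot may be large, and the admissible mesh may be small. Finding designs with moderate explicit constants remains open. So does deciding which plants that violate Assumption 2 admit clock-free ISS.

## Appendix A. Proof of Proposition 2

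We regard the rounding error as part of the noise, which is then at most $2\eta$.

**(a)** Take $T_+\ge1$ larger than the maximal ideal duration of $\Pi_0$ followed by $\Pi_{x_j}$ from $\mathcal B_{x_j}$, over all $j$. Suppose that (a) fails along a sequence of executions with $\eta\to0$. We may assume that their initial states converge to some $x\in\mathcal B$.

The point $\Psi(x)$ lies in one of the covering balls, so $x$ belongs to one of the sets $\mathcal B_{x_j}$. By Lemma 2 and the choice of $Y$, the program $\Pi_0$ eventually ends without violating (8), and $\hat\Psi\to\Psi(x)$. An index is therefore eventually selected.

Pass to a subsequence on which the selected index $j$ is constant. In the limit, $x\in\mathcal B_{x_j}$. By (7), the program $\Pi_0$ followed by $\Pi_{x_j}$ is regular at $x$ and ends with $\|\xi\|<1/2$. Lemma 2 now shows that the executions eventually satisfy (a), a contradiction.

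**(b)** In a completed round, the record is within distance $1$ of an ideal record. By Theorem 1, there are then $n+1$ readings $s_k$ of alternating sign with $|s_k|>1$.

Take $\eta\le1/4$. Choose $T_-\le\min\{1,\ell\}$ so small that the zero-state response of $s$ is at most $1/2$ in modulus on $[0,T_-]$ whenever $\|u\|\le V$ and $\|w\|\le1$. Suppose that the round lasted less than $T_-$. Then the free response $c^\top e^{At}\xi(0)$ would have strictly alternating signs at $n+1$ points of $[0,\ell]$. It would have $n$ zeros there, contrary to Lemma 1(a).

All readings of the round have norm at most $Y$. Lemma 1(b) with $T=T_-$ therefore bounds the final state by a constant $M\ge1$, once $\eta$ is small.

**(c)** Suppose that one instruction runs on $[0,T]$, where $T>2$ and the time origin is a sampling instant. All readings in $(0,T)$ pass the tests (8). Lemma 1(b), with a window of length one, gives $\|\xi\|\le K$ on $[1,T]$. Hence $\|\dot y\|\le K$ almost everywhere on this interval, with $K$ independent of small $\eta$.

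Each $t\in[2,T)$ is within $\eta$ of a sampling instant in $[1,t]$. By (4) and (8),
$$a^\top\dot\xi\ge1-K\eta\ge\tfrac12$$
almost everywhere on $[2,T)$, if $\eta$ is small. Since $a^\top\xi$ is bounded on $[1,T]$, we obtain $T\le K$. There are finitely many instructions, so enlarging $T_+$ proves (c). ∎

## Appendix B. Proof of Theorem 3

Move the time origin to $t_k$ and write $\omega$ for $\omega_k$. We first record three estimates.

Variation of constants gives, for $0\le t-t'\le T_+$,
$$\|\xi(t)\|\le K_a\max\Big\{\|\xi(t')\|,\ \omega,\ \sup_{[t',t)}\lambda\Big\}. \tag{B.1}$$

A reading that causes no abort has norm at most $Y+1$ times the scale before it. A reading that causes an abort has norm at most the scale after it. Lemma 1(b) therefore gives, for $t\ge1$,
$$\|\xi(t)\|\le K_b\max\Big\{\omega,\ \sup_{[t-1,t)}\lambda\Big\}. \tag{B.2}$$

The constants $K_a,K_b\ge1$ do not depend on $L$. Fix a power of two $L\ge\max\{2MK_a,K_b\}$. At an abort at time $t$, rule (9) gives
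$$L\lambda(t^-)\le\lambda(t)\le K\max\{\lambda(t^-),\ \|\xi(t)\|,\ \omega\}. \tag{B.3}$$

Put $\mu=\max\{\varepsilon,\omega/\eta\}$. Call a round *high* if $\lambda>\mu$, and *low* otherwise. A *phase* is a maximal string of consecutive rounds of one kind. Proposition 2 applies to high rounds after division by $\lambda$. In particular, a locked high round is completed and its successor is locked. A completed high round halves the scale exactly.

The round in progress at time zero may be partly executed. If it is high, it ends within $T_+$ by Proposition 2(c), and it multiplies $X$ by at most $K$ by (B.1) and (B.3). In that case we start the argument at its end. Thus we may assume that every high round is executed from its beginning.

*Step 1: the initial aborts of a high phase.* Let a high phase start at time $T$, and consider the string of aborted rounds with which it begins, if there is one. None of these rounds is locked. Hence, during the string,
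$$\omega\le\lambda(t)\le\sup_{[T,t]}\|\xi\|. \tag{B.4}$$

The scale increases along the string. If one of its rounds has scale $\lambda$ and ends at a time $t\ge T+1$, then (B.2) gives $\|\xi(t)\|\le K_b\lambda\le L\lambda$. The next round is then locked. So the string lasts at most $1+T_+$, and it is followed by a completed round.

Gronwall's inequality with (B.4), followed by (B.3), gives $X\le KX(T)$ up to and including the end of the string. By (B.1), a bound of the same form holds during the first completed round.

*Step 2: the rest of a high phase.* By Proposition 2(b), a round of scale $\lambda$ that follows a completed high round starts with $\|\xi\|\le2M\lambda$. Suppose that it is high and is aborted. By (B.1), it ends with
$$\|\xi\|\le2MK_a\lambda\le L\lambda .$$
Its successor is therefore locked, and so are all later rounds of the phase.

Consequently, at most one abort occurs after the first completed round. By (B.3), this abort multiplies the scale by at most $K$. Every other round halves the scale within time $T_+$. Moreover, each round after the first completed one starts with $\|\xi\|\le2M\lambda$, so $X\le K\lambda$ during it. With $\alpha=(\ln2)/T_+$, we obtain
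$$X(t)\le Ke^{-\alpha(t-T)}X(T) \tag{B.5}$$
throughout the phase. A high phase can end only with a completed round, and at that instant
$$X\le(2M+1)\mu. \tag{B.6}$$

*Step 3: low phases.* Let a low phase start at time $T$. Its rounds may behave arbitrarily, and one of them may never end. However, $\lambda\le\mu$ throughout the phase, and $\omega\le\mu$. Thus (B.1)–(B.3) give
$$X(t)\le\begin{cases}K\max\{\|\xi(T)\|,\ \mu\},&t\le T+1,\\ K\mu,&t\ge T+1.\end{cases} \tag{B.7}$$
This holds up to and including the end of the phase, where the new scale is set.

*Step 4: conclusion.* Every low phase that follows a high phase starts under (B.6). By (B.7) and (B.5), $X\le K\mu$ on that phase and on the next high phase. The constants do not accumulate, because (B.6) is restored at the end of each high phase.

Before the first such low phase, there are at most one low phase and one high phase. If the initial low phase lasts at least one time unit, (B.7) and (B.5) give $X\le K\max\{X(0),\mu\}$ for $t\le1$ and $X\le K\mu$ afterwards. Otherwise, the high phase starts by time $1$ with $X\le K\max\{X(0),\mu\}$, and (B.5) applies. In both cases (10) follows.

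Finally, let $k=0$ and $\omega\le\eta\varepsilon$. Proposition 2 then applies to every round, and a completed round reduces the scale by a factor of at most two. The arguments on aborts in Steps 1 and 2 therefore apply to the whole execution. If the initial string contains $i$ aborts, then $L^i\lambda(0)\le KX(0)$, and at most one further abort occurs. Each completed round lasts at least $T_-$, and each round contains a bounded number of instructions. This proves (11). ∎

## Appendix C. Proof of Proposition 3

Suppose that such a controller exists. Let $\chi$ be its state after some finite list of readings. Let $u_1,u_2,\dots$ be the inputs that it generates from $\chi$ when every further reading equals $\theta$. We claim that
$$\limsup_{j\to\infty}|u_j|\le K|\theta|. \tag{C.1}$$

First, the sequence $(u_j)$ is bounded. To see this, start from $\xi(0)=0$ with $w=0$. Deliver the given list and then $j$ readings $\theta$, in a time so short that $\|\xi\|\le1$. The noise needed to produce these readings is bounded independently of $j$. Then leave a gap of length $\tau^*$, and use no noise afterwards. The first inequality in (12) bounds the state at the end of this gap independently of $j$. Since $\int_0^{\tau^*}e^{At}B\,\mathrm dt\ne0$, it also bounds $u_j$.

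Next, let $u^*$ be a limit point of $(u_j)$, and choose a subsequence along which $|u_j-u^*|$ is summable. Deliver the given list, followed by $\theta$ forever. Hold the inputs of the subsequence for time $\tau^*$, and hold the other inputs for summable times not exceeding $\tau^*$. Then $u-u^*$ is integrable, so the solution of
$$\dot e=-e+B(u-u^*),\qquad e(0)=0,$$
tends to zero.

The function $\xi=(-u^*,0)+e$ solves (13) with $w=-(A+I)e$. It produces the prescribed readings with a noise that tends to $\theta$, while $w\to0$. The second inequality in (12) gives $|u^*|\le K|\theta|$. This proves (C.1).

Now take $w=0$ and $\xi(0)=(1,1)$. We construct a sampling sequence of finite bursts, separated by gaps of length $\min\{\tau^*,1/(4K+4)\}$. The first burst starts at time zero.

Let $\theta>0$ be the output at the start of burst $i$, and let all readings of that burst equal $\theta$. By (C.1), the number of readings can be chosen so that the burst ends with $u\ge-(K+1)\theta$. Make the burst so short that $|y-\theta|\le\min\{\theta/2,1/i\}$ during it.

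As long as $\xi_2>0$, we have $\xi_1\ge1$. In the following gap this gives $\dot\xi_2\ge-(K+1)\theta$, and hence $\xi_2\ge\theta/2-\theta/4>0$. The construction therefore continues forever, with $\xi_1\ge1$ at all times. The noise tends to zero, which contradicts the second inequality in (12). ∎

## Appendix D. Proof of Theorem 4

A change of the time unit does not affect a clock-free controller. Replacing $t$ by $\gamma t$, we may assume that $\gamma=1$ and $s^{(r)}=v+d/U$, where $|d/U|\le\eta$.

The dilation $\tilde s(t)=s(\lambda^{1/r}t)/\lambda$ preserves the form of this equation and the bound on its disturbance. It divides $[z]$ and the noise by $\lambda$, and the mesh by $\lambda^{1/r}$. Put
$$\mu=\max\{\varepsilon,\ (\tau/\eta)^r,\ \nu_0/\eta\},\qquad X=[z]+\lambda .$$
Then $0<\mu\le K\Omega$. Define high and low rounds as in Appendix B, and call a round locked if it starts with $[z]\le\lambda$. Proposition 2, applied after the dilation, gives three facts about high rounds.

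- A high round lasts at most $T_+\lambda^{1/r}$.
- If it is locked, it is completed and its successor is locked.
- If it is completed, it lasts at least $T_-\lambda^{1/r}$ and ends with $[z]\le M^r\lambda$.

Since $|s^{(r)}|\le V+1$, Taylor's formula gives, for all $t\ge t'$,
$$[z(t)]\le K_a\max\{[z(t')],\ (t-t')^r\}, \tag{D.1}$$
where $K_a\ge1$ does not depend on $L$. Lemma 1(b), applied after dilation by $\mu$ as in (B.2), gives
$$[z(t)]\le K\mu\qquad\text{if }t\ge\mu^{1/r}\text{ and }\lambda\le\mu\text{ on }[t-\mu^{1/r},t). \tag{D.2}$$
Fix a power of two $L\ge K_a\max\{(2T_+)^r,\ 2M^r\}$. Estimate (B.3) holds with $[z]$ and $\nu_0$ in place of $\|\xi\|$ and $\omega$.

*High phases.* Consider the initial aborts of a high phase that starts at time $T$. Each abort at least doubles $\lambda^{1/r}$. Hence a round of scale $\lambda$ in this string ends by time $T+2T_+\lambda^{1/r}$. Up to its end, (D.1) gives
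$$[z]\le K_a\max\{X(T),\ (2T_+)^r\lambda\}.$$
If $\lambda\ge X(T)$, the right side is at most $L\lambda$, so the next round is locked. Thus all rounds of the string, except possibly the last, have $\lambda<X(T)$. Two applications of (B.3) show that $X\le KX(T)$ up to and including the end of the string. The string therefore lasts at most $KX(T)^{1/r}$.

A round of scale $\lambda$ that follows a completed high round starts with $[z]\le2M^r\lambda$. If it is high and is aborted, (D.1) shows that it ends with $[z]\le L\lambda$. As in Step 2 of Appendix B, at most one further abort occurs in the phase, and it multiplies the scale by at most $K$.

All other rounds halve the scale, so their durations are bounded by geometric series. Hence the phase satisfies $X\le KX(T)$ and lasts at most $KX(T)^{1/r}$. It ends with $X\le(2M^r+1)\mu$.

*Low phases.* Let a low phase start at time $T$. By (D.1), (D.2) and (B.3), we have $X\le K\max\{[z(T)],\mu\}$ up to time $T+\mu^{1/r}$, and $X\le K\mu$ afterwards. Both bounds include the end of the phase.

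*Conclusion.* As in Step 4 of Appendix B, $X\le K(X_0+\mu)$ at all times, and $X\le K\mu$ after the first high phase. If $X_0\le\mu$, this already proves (16).

Let $X_0>\mu$. If there is an initial low phase that lasts at least $\mu^{1/r}$, then $X\le K\mu$ from time $\mu^{1/r}\le X_0^{1/r}$ onwards. Otherwise, the first high phase starts by time $X_0^{1/r}$ and lasts at most $KX_0^{1/r}$. This proves (16) in all cases.

Under the additional hypotheses on $\tau$ and $\nu_0$, the three facts above hold for every round. Only finitely many aborts then occur, and each completed round lasts at least $T_-\varepsilon^{1/r}$. Restoring the time unit gives the bound on the update rate. ∎
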